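\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Sp{{\mathbb S}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Minimal Expected Number of Local Maxima of Non-Isotropic Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rough isotropic Gaussian field on the $N$-sphere has many local maxima. We study when this remains true for general smooth, centered, unit-variance Gaussian fields. For $N\le2$, the isotropic formulae give a lower bound for all fields with the same resel count. For $N\ge3$, the resel count can be arbitrarily large while the expected number of local maxima is arbitrarily close to one. For $N\ge4$, but not for $N=3$, this can happen even if the expected Euler characteristic equals that of a given rough isotropic field at every level. For $N\ge48$, it can happen with an arbitrarily large gradient variance at every point and in every direction.
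\end{abstract}

{\bf Keywords:} Local maxima; Euler characteristic; resels; non-isotropic; Gaussian random field; sphere.

\section{Introduction}
Cheng and Schwartzman (2015) computed the expected number of local maxima of smooth isotropic Gaussian fields on $\R^N$ and $\Sp^N$ for $N=1,2,3$. Cheng and Schwartzman (2018) covered all dimensions and all isotropic covariances, and Kuriki et al.\ (2026) reduced the Euclidean formula to a single integral. By these formulae, a unit-variance isotropic field with gradient covariance $cI$ has on average at least a constant times $c^{N/2}$ local maxima when $c$ is large. Beyond isotropy there are formulae for warped isotropic fields [Cheng and Schwartzman (2020)] and for general fields on surfaces [Cheng et al.\ (2026)]. Roughness is then measured by the volume of the metric induced by the field, which up to a constant is the resel count of Worsley et al.\ (1999). A finer measure is the expected Euler characteristic of the excursion sets, or equivalently the Lipschitz-Killing curvatures [Adler and Taylor (2007)]. We ask whether these quantities still force local maxima.

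For smooth, centered, unit-variance Gaussian fields on $\Sp^N$ with nondegenerate gradient, the answer depends on $N$. The volume forces local maxima when $N\le2$, and the isotropic formula for random spherical harmonics is then a lower bound. The expected Euler characteristic forces them when $N=3$ (Proposition \ref{Prop:lower}). On the other hand, the expected number of local maxima can be less than $1+\ep$ with any isotropic volume element with $c>1$ if $N\ge3$, and with the entire isotropic expected Euler characteristic curve if $N\ge4$ (Theorem \ref{Thm:sphere}). If $N\ge48$, it can be less than $1+\ep$ with gradient covariance at least $cI$ everywhere (Theorem \ref{Thm:rough}). Thus the dimensions $N\le3$ are exactly those in which matching the isotropic Euler characteristic curve forces the isotropic order of growth. The thresholds $3$ and $4$ are optimal; we do not claim this for $48$.

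The closest earlier results that we know are geometric. Bounds on length by total curvature, as in Chakerian (1962), correspond to the case $N=1$. Kuiper (1970) embedded $\Sp^3$ in $\R^4$ so that generic linear functions have one local maximum but some have additional saddles; this gives neither constant variance nor large volume. Our construction adds the spirals of Nash (1954) across a foliation by saddle-shaped leaves. For Theorem \ref{Thm:rough} the spirals are arranged in a labyrinth, an idea borrowed from constructions of complete submanifolds [Jorge and Xavier (1980), Alarc\'on et al.\ (2019)].

\section{Preliminary Kac-Rice Computation}
Let $T$ be a compact connected smooth $N$-manifold without boundary, and put $n=N-1$. A field $f$ on $T$ is called \emph{admissible} if it is Gaussian and centered, has unit variance and $C^\infty$ sample paths, and $\Lambda(t)={\rm Cov}(\nabla f(t))$ is nonsingular for every $t$. Then $\Lambda$ is a Riemannian metric, whose volume is denoted by $V(f)$. Let $\mu_i(f)$ count the critical points of index $i$, the index being the number of negative eigenvalues of the Hessian. Let $M(f)=\mu_N(f)$, let $M_u(f)$ count the local maxima above $u$, and let $A_u(f)=\{f\ge u\}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
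\[
\mathcal P={\rm span}\{u^{n},u^{n-2},\ldots\},\qquad \nu(\theta)=(\cos\theta,\sin\theta).
\]

We use the Kac-Rice formula in the following form [Aza\"is and Wschebor (2009), Theorems 6.2 and 6.4 and Proposition 6.5]. Let $(Z,Y)$ be a smooth Gaussian field on an open subset of $\R^N$, with $Z(t)\in\R^N$ nondegenerate for each $t$, and fix $z\in\R^N$. Then the solutions of $Z(t)=z$ are almost surely nondegenerate, and those at which $Y(t)$ lies in an open set $O$ have intensity
\[
p_{Z(t)}(z)\,\E\{|\det\nabla Z(t)|\,\mathbf 1_{\{Y(t)\in O\}}\mid Z(t)=z\}.
\]
If $H$ is the covariant Hessian of $f$ in a frame orthonormal for $\Lambda$, then $f$, $\nabla f$ and $W=H+fI$ are independent at each point [Adler and Taylor (2007), Section 12.2]. Hence
\begin{equation}\label{Eq:KR}
\E\{\mu_i(f)\}=(2\pi)^{-N/2}\int_T\E\{|\det H|\,\mathbf 1_{\{{\rm index}(H)=i\}}\}\,dV.
\end{equation}
In a chart, $\wt\nabla$ denotes the gradient in the first $n$ coordinates. Put $\wt\Lambda={\rm Cov}(\wt\nabla f)$ and $\wt W=\wt\nabla^2f+f\wt\Lambda$. The next lemma collects two classical formulae [Adler (1981), Adler and Taylor (2007)] in the form we need.

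\begin{lemma}\label{Lemma:EC}
For admissible $f$ there is $q_f\in\mathcal P$, with leading coefficient $V(f)$, such that
\begin{equation}\label{Eq:EC}
\E\{\chi(A_u(f))\}=\chi(T)(1-\Phi(u))+(2\pi)^{-N/2}\phi(u)q_f(u).
\end{equation}
If admissible fields $f$ and $f_0$ agree outside a compact subset of the interior of a closed coordinate cube $D$, then $q_f-q_{f_0}=J_f-J_{f_0}$, where
\begin{equation}\label{Eq:J}
J_f(u)=\sqrt{2\pi}\int_D(\det\wt\Lambda)^{-1/2}\,\E\{(\partial_Nf)_+\det(u\wt\Lambda-\wt W)\mid\wt\nabla f=0\}\,dt.
\end{equation}
\end{lemma}
\begin{proof}
By Morse theory, $\chi(A_u)$ is the sum of ${\rm sgn}\det(-H)$ over the critical points above $u$. Its mean is therefore
\begin{equation}\label{Eq:Morse}
(2\pi)^{-N/2}\int_u^\infty\phi(x)\int_T\E\{\det(xI-W)\}\,dV\,dx.
\end{equation}
The inner integral is a polynomial with the parity of $N$ and leading term $V(f)x^N$. Expanding it in Hermite polynomials gives \eqref{Eq:EC}, and the first term is identified by letting $u\to-\infty$.

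For the second claim, fix $u$. Almost surely, $u$ is a regular value of both fields, and for each field the solutions of $(f,\wt\nabla f)=(u,0)$ in $D$ are nondegenerate and avoid $\partial D$. Extend $t_N$ from $D$ to a smooth function $\zeta$ on $T$. After a perturbation outside $D$, it is a Morse function on both excursion sets, viewed as manifolds with boundary. Their Euler characteristics are then signed counts of the interior critical points of $\zeta$ and of its boundary critical points at which $\nabla\zeta$ points inward. The contributions from outside $D$ coincide. Those from $D$ are the points with $f=u$, $\wt\nabla f=0$ and $\partial_Nf>0$, counted with the sign of $\det(-\wt\nabla^2f)$. There the Jacobian of $(f,\wt\nabla f)$ has absolute value $|\partial_Nf\det\wt\nabla^2f|$. Since $f$ is independent of $(\nabla f,\wt W)$, the Kac-Rice formula gives \eqref{Eq:J}.
\end{proof}

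All our examples are local modifications of an admissible field $f_0$. Fix a chart in which its gradient covariance at the origin is $I$. Let $0<\delta\le a$ be small, $K=a/\delta$ and $D=[-\delta,\delta]^N$. Let $P:\R^N\to\R^m$ be smooth and supported in $(-1,1)^N$, with $|P|\le C_0$. For a standard Gaussian vector $\eta\in\R^m$ independent of $f_0$, define
\begin{equation}\label{Eq:f}
f=\sigma f_0+\ip{\eta}{\Psi},\qquad \Psi(t)=a\delta P(t/\delta),\qquad \sigma=\sqrt{1-|\Psi|^2}.
\end{equation}
This field has unit variance, equals $f_0$ outside $D$, and is admissible because
\begin{equation}\label{Eq:Lambda}
{\rm Var}(\partial_vf)=\sigma^2{\rm Var}(\partial_vf_0)+(\partial_v\sigma)^2+|\partial_v\Psi|^2.
\end{equation}
Derivatives of $P$ are always taken in the variable $s=t/\delta$.

\begin{lemma}\label{Lemma:intensity}
Fix $t=\delta s\in D$, a subspace $E\subset\R^N$ of codimension $l$, and $\rho\ge1$. Let $R$ act as the identity on $E$ and as $\rho^{-1}$ on $E^\perp$. Suppose that $|R\nabla P_j(s)|\le C_0$ and $|R\nabla^2P_j(s)R|\le C_0$ for $j\le m$. Then the following hold, with $C$ depending only on $f_0$, the chart, $m$ and $C_0$.

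{\rm (a)} The intensity of critical points of $f$ at $t$ is at most $C\rho^{2l}K^N$.

{\rm (b)} Suppose also that, for every $y\in\R^m$, the restriction of $\nabla^2\ip{y}{P}(s)$ to $E$ has $r$ eigenvalues $\ge|y|/C_0$ and $r$ eigenvalues $\le-|y|/C_0$. Then the intensity at $t$ of critical points with index outside $[r,N-r]$ is at most
\[
\frac{C\rho^{2l}K^{-m}}{1+\delta|\nabla P(s)|}.
\]
\end{lemma}
\begin{proof}
Let $X=1+|f_0|+|\nabla f_0|+|\nabla^2f_0|$ at $t$. The hypotheses give $R\nabla\sigma=O(1)$ and $R\nabla^2\sigma R=O(1)$, so
\[
R\nabla^2fR=K\,R\nabla^2\ip{\eta}{P}R+O(X),\qquad |\det\nabla^2f|\le C\rho^{2l}(X+K|\eta|)^N.
\]
In case (b), restriction to $E$ shows that an index outside $[r,N-r]$ forces $K|\eta|\le CX$. On that event,
\begin{equation}\label{Eq:det}
|\det\nabla^2f|\le C\rho^{2l}X^{N+m+1}(1+K|\eta|)^{-m-1}.
\end{equation}

Let $W_0$ be the residual of $\nabla^2f_0$ after regression on $\nabla f_0$. Then $\nabla f_0$, $(f_0,W_0)$ and $\eta$ are independent. The equation $\nabla f=0$ reads
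\[
\nabla f_0=Y:=-(f_0\nabla\sigma+\nabla\ip{\eta}{\Psi})/\sigma.
\]
So the intensity equals $\sigma^{-N}\E\{p_{\nabla f_0}(Y)G\}$, where $G$ is the Kac-Rice weight evaluated at $\nabla f_0=Y$. There $X\le C(1+|f_0|+|W_0|)(1+|Y|)$, and $p_{\nabla f_0}(Y)\le Ce^{-|Y|^2/C}$ absorbs all powers of $|Y|$. This proves (a).

For (b), by \eqref{Eq:det} it suffices to bound
\[
\int_{\R^m}e^{-|Y|^2/C}(1+K|\eta|)^{-m-1}\,d\eta
\]
uniformly in the value of $f_0$. Dropping the exponential gives $CK^{-m}$. Alternatively, choose a unit vector $v$ maximizing $|\partial_v\Psi|$ and integrate first along $\partial_v\Psi$. In this direction $\ip{Y}{v}$ is affine with slope at least $a|\nabla P|$ in absolute value. This gives $CK^{1-m}/(a|\nabla P|)=CK^{-m}/(\delta|\nabla P|)$. The two bounds together prove (b).
\end{proof}

Denote by $e_k(A)$ the $k$th elementary symmetric function of the eigenvalues of $A$.

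\begin{lemma}\label{Lemma:hull}
Let $n\ge3$ and $r=\lfloor(n-1)/2\rfloor$. There are diagonal $n\times n$ matrices $A_1,\ldots,A_J$, each with at least $r$ positive and $r$ negative entries, such that the origin is interior to the convex hull of the vectors $(e_{2k}(A_j))_{1\le k\le n/2}$.
\end{lemma}
\begin{proof}
Otherwise some nontrivial inequality $\sum_k\la_ke_{2k}(A)\ge0$ holds for all such matrices $A$. By continuity it holds for all diagonal matrices with at most $n-r=\lfloor n/2\rfloor+1$ entries of each sign. Let $k$ be the largest index with $\la_k\ne0$. Take $A$ with exactly $2k$ nonzero entries, equal to $\pm x$, of which either $k$ or $k+1$ are positive. The two choices give $e_{2k}(A)=\pm x^{2k}$ with opposite signs, and the other terms are $O(x^{2k-2})$. Letting $x\to\infty$ gives a contradiction.
\end{proof}

The last lemma is used only for Theorem \ref{Thm:rough}. It makes the plane long in all directions by a map $\gamma$ which, at each point, oscillates in only one direction.

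\begin{lemma}\label{Lemma:labyrinth}
There is a constant $C$ with the following property. For each $S\ge C$ there are a diffeomorphism $\Theta$ of $\R^2$ with $|\Theta(s)-s|\le1/4$ and a smooth map $\gamma:\R^2\to\R^2$ such that
\begin{equation}\label{Eq:slow}
|\partial_v\Theta|\le CS^{-1}(|v|+|\partial_v\gamma|)\quad\text{for all }v\in\R^2,
\end{equation}
and at each point there is an orthonormal basis $(v_1,v_2)$ with
\begin{equation}\label{Eq:gamma}
|\partial_{v_1}^i\partial_{v_2}^j\gamma|\le CS^{6j},\qquad i+j\le2.
\end{equation}
\end{lemma}
\begin{proof}
Start from the diffeomorphism
\[
\Theta_0(x,y)=\Big(x+(1-S^{-1})\frac{\sin2Sx}{2S},\ y-\frac{\sin Sx}{8}\Big).
\]
Let $\tau$ be the unit vector field parallel to $(1,\frac S8\cos Sx)$, and let $\mathbf n$ be its rotation by a right angle. The first component of $\Theta_0$ has derivative $S^{-1}+2(1-S^{-1})\cos^2Sx$, and the second has zero derivative along $\tau$. Hence
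\begin{equation}\label{Eq:Theta0}
|\partial_\tau\Theta_0|\le C/S,\qquad|\nabla\Theta_0|\le CS,\qquad|\nabla^2\Theta_0|+|\nabla\mathbf n|\le CS^2.
\end{equation}

Let $d=\la^2S^{-4}$ and $h=\la S^{-2}d$, where $\la$ is a small absolute constant. Take a smooth partition of unity $\psi_\alpha(s)=\psi(s/d-\alpha)$, $\alpha\in\Z^2$, with $\psi\ge0$ supported in $[-1,1]^2$. Take cutoffs $\wt\psi_\alpha(s)=\wt\psi(s/d-\alpha)$ equal to $1$ on the support of $\psi_\alpha$ and supported in $U_\alpha=d(\alpha+(-\frac32,\frac32)^2)$. Each $U_\alpha$ meets $24$ others. Put
\[
\mathbf n_\alpha=\mathbf n(d\alpha),\qquad \ell_\alpha(s)=\ip{\mathbf n_\alpha}{s}/h+c_\alpha.
\]
On $U_\alpha\cap U_\beta$, the oscillation of $\ell_\alpha-\ell_\beta$ is at most $CS^2d^2/h=C\la\le1/400$. We choose the constants $c_\alpha$ one at a time so that ${\rm dist}(\ell_\alpha-\ell_\beta,\Z)>1/100$ on every overlap with $\alpha\neq\beta$. This is possible because each neighbor excludes a set of measure at most $9/400<1/24$ modulo $1$. The \emph{walls} $\{s\in U_\alpha:{\rm dist}(\ell_\alpha(s),\Z)\le1/200\}$ are then pairwise disjoint.

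Let $p\ge0$ be smooth and $1$-periodic, with mean one and support within $1/400$ of $\Z$. Let $g$ be a periodic primitive of $p-1$, and put
\[
\Xi(s)=s+(1-S^{-2})\,h\sum_\alpha\psi_\alpha(s)\,g(\ell_\alpha(s))\,\mathbf n_\alpha.
\]
Since $\mathbf n_\alpha=\mathbf n+O(S^2d)$ on $U_\alpha$ and $h/d=\la S^{-2}$,
\[
\nabla\Xi=\tau\tau^T+S^{-2}\mathbf n\mathbf n^T+(1-S^{-2})\sum_\alpha\psi_\alpha\,p(\ell_\alpha)\,\mathbf n_\alpha\mathbf n_\alpha^T+O(\la S^{-2}).
\]
Fix $\la$ so small that the symmetric part of this matrix is at least $S^{-2}I/2$. Then $\Xi$ is a diffeomorphism. Set $\Theta=\Theta_0\circ\Xi$. As $\Xi(s)=s+O(h)$, we have $|\Theta(s)-s|\le1/4$ for large $S$, and \eqref{Eq:Theta0} gives
\begin{equation}\label{Eq:dTheta}
|\partial_v\Theta|\le CS^{-1}|v|+CS\sum_\alpha\psi_\alpha\,p(\ell_\alpha)\,|\ip{\mathbf n_\alpha}{v}|.
\end{equation}

Finally, let $\wt p$ be smooth and $1$-periodic, equal to $1$ on the support of $p$ and supported within $1/200$ of $\Z$. Define
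\[
\gamma(s)=S^{-8}\sum_\alpha\wt\psi_\alpha(s)\,\wt p(\ell_\alpha(s))\,\nu(S^{10}\ip{\mathbf n_\alpha}{s}).
\]
The terms have disjoint supports. Where $\psi_\alpha p(\ell_\alpha)\ne0$, we have $|\partial_v\gamma|=S^2|\ip{\mathbf n_\alpha}{v}|$, so \eqref{Eq:dTheta} implies \eqref{Eq:slow}. On the support of the term $\alpha$, take $v_2=\mathbf n_\alpha$. Only $\wt\psi_\alpha$ varies along $v_1$. Hence $|\partial_{v_1}^i\partial_{v_2}^j\gamma|\le CS^{4i+10j-8}$, which gives \eqref{Eq:gamma}.
\end{proof}

\section{Non-Isotropic Gaussian Random Fields on Compact Manifolds}
This section shows that the volume, and even the whole polynomial $q_f$, can be prescribed at the expense of saddles of nearly middle index only.

\begin{theorem}\label{Thm:main}
Let $f_0$ be admissible on $T$, let $U\subset T$ be nonempty and open, and let $\ep>0$.

{\rm (i)} Let $N\ge3$ and $V>V(f_0)$. There is an admissible $f$ with $V(f)=V$, equal to $f_0$ outside a cube $D\subset U$, whose expected number of critical points in $D$ with $|{\rm index}-N/2|\ge3/2$ is at most $\ep$.

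{\rm (ii)} Let $N\ge4$, and let $q\in\mathcal P$ have leading coefficient $V>V(f_0)$. There is an admissible $f$ with $q_f=q$, equal to $f_0$ outside a cube $D\subset U$, whose expected number of critical points in $D$ with $|{\rm index}-N/2|\ge2$ is at most $\ep$.

In both cases $\E\{M(f)\}\le\E\{M(f_0)\}+\ep$.
\end{theorem}
\begin{proof}
In case (i), let $r=\lfloor n/2\rfloor$ and $J=1$, and let $A_1$ be any diagonal $n\times n$ matrix with at least $r$ entries of each sign. In case (ii), take $r$ and $A_1,\ldots,A_J$ from Lemma \ref{Lemma:hull}. In either case $r\ge1$, and the indices to be controlled are exactly those outside $[r,N-r]$.

\emph{Step 1: the construction.} Pair $r$ positive entries of $A_j$ with $r$ negative ones. Let $B_j$ be the symmetric matrix with ones in the corresponding $2r$ off-diagonal positions and zeros elsewhere. For $\beta>0$, the matrix $y_1A_j+\beta y_2B_j$ has $r$ diagonal $2\times2$ blocks with determinant at most $-|y|^2/C$, where $C$ depends on $\beta$. Hence it has $r$ eigenvalues $\ge|y|/C$ and $r$ eigenvalues $\le-|y|/C$.

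Choose smooth $\psi_1,\ldots,\psi_J\ge0$ with disjoint supports in $(-1,1)^N$ and $\int\psi_j^2=1$. Write $s=(\wt s,s_N)$. Choose a smooth $P_0:\R^N\to\R^2$, supported in $(-1,1)^N$ and equal to $\frac12(\wt s^{\,T}A_j\wt s,\ \beta\,\wt s^{\,T}B_j\wt s)$ near the support of $\psi_j$. Define $f$ by \eqref{Eq:f}, in a chart inside $U$, with $m=2$ and
\[
P(s)=P_0(s)+b\sum_{j=1}^J\psi_j(s)^2\nu(\omega_js_N),\qquad\omega_j=\frac{w_j}{ab\delta^N},\qquad\delta=a^4,\qquad K=a^{-3}.
\]
Here $w$ ranges over a compact subset of $(0,\infty)^J$. Given $\beta$, we take $b>0$ so small that $\wt\nabla^2\ip{y}{P}$ keeps the above eigenvalue property on the support of each $\psi_j$. We shall let $a\to0$. Constants may depend on $\beta$, $b$ and the compact set, but not on $a$.

\emph{Step 2: the critical points.} Off the supports of the $\psi_j$, Lemma \ref{Lemma:intensity}(a) with $E=\R^N$ bounds the expected number of all critical points in $D$ by $C(K\delta)^N=Ca^N$.

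On the support of $\psi_j$, apply Lemma \ref{Lemma:intensity}(b) with $E=\R^n\times\{0\}$ and $\rho=1+\omega_j\psi_j$. Its hypotheses hold because $\wt\nabla P$ and $\wt\nabla^2P$ are bounded, $\partial_NP$ and $\wt\nabla\partial_NP$ are $O(\rho)$, and $\partial_N^2P=O(\rho^2)$. Also $|\nabla P|\ge b\omega_j\psi_j^2-C$. The intensity of critical points with index outside $[r,N-r]$ is thus at most
\[
CK^{-2}\,\frac{1+\omega_j^2\psi_j^2}{1+\delta\omega_j\psi_j^2}\le\frac{C\omega_j}{K^2\delta}.
\]
Its integral over $D$ is at most $C/(K^2a\delta)=Ca$. So the expected number of such points in $D$ tends to zero, uniformly in $w$.

\emph{Step 3: the Euler characteristic.} The following hold uniformly on $D$, with remainders that are centered Gaussian variables of standard deviation $O(a)$:
\begin{gather*}
\wt\nabla f=\wt\nabla f_0+O(a),\qquad K^{-1}\wt W=\wt\nabla^2\ip{\eta}{P}+O(a),\\
\delta^N\partial_Nf=\sum_jw_j\psi_j^2\,\ip{\eta}{\nu'(\omega_js_N)}+O(a).
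\end{gather*}
For the last one, note that $\delta^N\partial_N\sigma=O(a\delta)$. In particular $\wt\Lambda=I+O(a)$, and conditioning on $\wt\nabla f=0$ changes $\eta$ by $O(a)$ only.

Substitute these estimates and $u=Kx$ in \eqref{Eq:J}. The coefficients of $K^{-n}J_{f_0}(Kx)$ are $O(\delta^N)$. Since $\omega_j\to\infty$, the phase $\omega_js_N$ may be averaged out. Lemma \ref{Lemma:EC} therefore gives
\begin{equation}\label{Eq:limit}
K^{-n}(q_f-q_{f_0})(Kx)\longrightarrow\sum_jw_jG_j(x)\qquad(a\to0),
\end{equation}
coefficientwise and uniformly in $w$, where
\begin{multline*}
G_j(x)=\frac1{\sqrt{2\pi}}\int\!\!\int_0^{2\pi}\psi_j(s)^2\,\E\Big\{\ip{\eta}{\nu'(\theta)}_+\\
\times\det\big(xI-\eta_1A_j-\beta\eta_2B_j-b\ip{\eta}{\nu(\theta)}\wt\nabla^2(\psi_j^2)(s)\big)\Big\}\,d\theta\,ds.
\end{multline*}
Each $G_j$ is monic. It lies in $\mathcal P$, because \eqref{Eq:limit} holds for all positive $w$. By \eqref{Eq:J}, the left side of \eqref{Eq:limit} is continuous in $w$ for fixed $a$.

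\emph{Step 4: the choice of $w$.} In case (i), the leading coefficients in \eqref{Eq:limit} give $V(f)-V(f_0)\to w_1$. For all small $a$, the intermediate value theorem provides $w_1$ near $V-V(f_0)$ with $V(f)=V$.

In case (ii), as $\beta,b\to0$,
\[
G_j(x)\to\sqrt{2/\pi}\,\E\{|\eta|\det(xI-\eta_1A_j)\}=x^n+\sum_{1\le k\le n/2}c_ke_{2k}(A_j)x^{n-2k},
\]
where $c_k=\sqrt{2/\pi}\,\E\{|\eta|\eta_1^{2k}\}>0$. By Lemma \ref{Lemma:hull}, we can fix $\beta$ and then $b$ so that $x^n$ is interior to the convex hull of the $G_j$ within the monic elements of $\mathcal P$. Then the map $w\mapsto\sum_jw_jG_j$ from $\R^J$ to $\mathcal P$ has a linear right inverse $L$, and it sends some $w^*\in(0,\infty)^J$ to $(V-V(f_0))x^n$.

Let $\mathcal B$ be a closed ball about $0$ in $\mathcal P$, so small that $w^*+L\mathcal B\subset(0,\infty)^J$. For $p\in\mathcal B$, build $f$ with $w=w^*+Lp$. Since $K^{-n}(q-q_{f_0})(Kx)\to(V-V(f_0))x^n$, \eqref{Eq:limit} shows that the continuous map
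\[
p\longmapsto p-K^{-n}(q_f-q)(K\,\cdot)
\]
tends to $0$ uniformly on $\mathcal B$. For all small $a$, it has a fixed point by Brouwer's theorem, and there $q_f=q$. Step 2 completes the proof in both cases.
\end{proof}

\begin{remark}
On $T=\Sp^N$, neither range of indices can be enlarged. Since $|\chi(A_u)|\le\sum_i\mu_i$ and all norms on $\mathcal P$ are equivalent, $V(f)\le C\sum_i\E\{\mu_i\}$. For even $N$ we also have $\mu_{N/2}\le2+\sum_{i\ne N/2}\mu_i$. This settles (i), and (ii) for even $N$.

For $N=2l+1$, let $B$ count the critical points with $|{\rm index}-N/2|\ge3/2$. The Betti numbers of $A_u$ in degrees other than $l$ and $l+1$ add up to at most $B$. The one in degree $l+1$ is at most $\dim H_{l+2}(\Sp^N,A_u)\le B$. Hence $(-1)^{l+1}\chi(A_u)\le2B$, and a polynomial $q$ with large values of both signs forces $\E\{B\}$ to be large.
\end{remark}

\section{Non-Isotropic Gaussian Random Fields on Sphere}
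Throughout this section, $f_1$ is an admissible isotropic field on $\Sp^N$ with covariance $C(\ip ts)$ and $c=C'(1)>1$. Gradient covariances are written in orthonormal frames of the unit sphere, so that of $f_1$ is $cI$. The parameter $\kappa_1=C'(1)/C''(1)$ satisfies $\kappa_1(c-1)\le(N+2)/N$, with equality for random spherical harmonics [Cheng and Schwartzman (2018)]. At this extreme value, Proposition 4.3 of Cheng and Schwartzman (2015), multiplied by the area of the sphere, gives for $N=1,2,3$ the values
\[
m_1(c)=\sqrt c,\qquad m_2(c)=1+\frac{(c-1)^{3/2}}{\sqrt{3c-1}},\qquad m_3(c)\sim\frac{29\sqrt6-36}{18}\Big(\frac{3c}{10}\Big)^{3/2},
\]
the last as $c\to\infty$. We first show to what extent these are universal lower bounds.

\begin{proposition}\label{Prop:lower}
Let $f$ be admissible on $\Sp^N$. If $N=1$ or $N=2$, and $V(f)=V(f_1)$, then
\[
\E\{M(f)\}\ge m_N(c),
\]
with equality for random spherical harmonics. If $N=3$ and $q_f=q_{f_1}$, then
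\[
\E\{M(f)\}\ge\frac12\Big(1+c^{3/2}e^{-3(c-1)/(2c)}\Big),
\]
which exceeds $m_3(c)/3$ for large $c$.
\end{proposition}
\begin{proof}
Let $N=1$. Then \eqref{Eq:KR} is Rice's formula $\E\{M(f)\}=(2\pi)^{-1}\int\sqrt{{\rm Var}(H)}\,dV$, and ${\rm Var}(H)\ge1$.

Let $N=2$. We diagonalize the determinant, as in Longuet-Higgins (1957) and Cheng et al.\ (2026). It is a quadratic form of signature $(1,2)$ on symmetric matrices, so $\det H$ has the law of $\la_0\xi_0^2-\la_1\xi_1^2-\la_2\xi_2^2$, with $\la_i\ge0$ and $\xi_i$ independent standard Gaussian. Since $H=-fI+W$ with $W$ independent of $f$, the largest eigenvalue satisfies $\la_0\ge\det(-I)=1$. By the Gauss equation, $\la_0-\la_1-\la_2=\E\{\det H\}$ is the curvature $\mathcal K$ of the metric $\Lambda$. The expectation of $(\det H)_-$ is convex and symmetric in $(\la_1,\la_2)$. Therefore
\[
\E\{(\det H)_-\}\ge\E\Big\{\Big(\frac{\la_0-\mathcal K}2(\xi_1^2+\xi_2^2)-\la_0\xi_0^2\Big)_+\Big\}=\frac{(\la_0-\mathcal K)^{3/2}}{(3\la_0-\mathcal K)^{1/2}}.
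\]
The right side increases with $\la_0\ge\max(1,\mathcal K)$. Hence it is at least
\[
k(\mathcal K):=\E\Big\{\Big(\frac{1-\mathcal K}2(\xi_1^2+\xi_2^2)-\xi_0^2\Big)_+\Big\},
\]
which is convex in $\mathcal K\in\R$ and vanishes for $\mathcal K\ge1$. We have $V(f)=4\pi c$, and the mean of $\mathcal K$ is $1/c$ by the Gauss-Bonnet theorem. By \eqref{Eq:KR} and Jensen's inequality,
\[
\E\{\mu_1\}\ge2c\,k(1/c)=2(m_2(c)-1).
\]
Finally, $\mu_0-\mu_1+\mu_2=2$ and $\E\{\mu_0\}=\E\{\mu_2\}$. For spherical harmonics, $\la_0=1$, $\la_1=\la_2$ and $\mathcal K$ is constant, so equality holds throughout.

Let $N=3$. Each component of $A_u$ contains a local maximum, and each component of its complement contains a local minimum. Alexander duality gives $\chi(A_u)\le\mu_3+\mu_0-1$, so $\E\{\chi(A_u)\}\le2\E\{M(f)\}-1$. For $f_1$, the Gauss equation gives $\E\{e_2(W)\}=3/c-3$. By \eqref{Eq:Morse},
\[
\E\{\chi(A_u(f_1))\}=\tfrac12c^{3/2}(u^2-1+3/c)e^{-u^2/2}.
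\]
Take $u^2=3-3/c$. The last claim holds because $e^{-3/2}/2>0.111$, while $m_3(c)/c^{3/2}\to0.319\ldots$.
\end{proof}

In higher dimensions no such bounds exist. Note that $M(f)\ge1$ always. Thus $\E\{M(f)\}\le1+\ep$ implies that $f$ has exactly one local maximum with probability at least $1-\ep$. Let $\xi$ be a standard Gaussian vector in $\R^{N+1}$.

\begin{theorem}\label{Thm:sphere}
Let $N\ge3$ and $\ep>0$. There is an admissible field $f$ on $\Sp^N$ with $\det\Lambda(t)=c^N$ for every $t$, such that
\[
\E\{M(f)\}\le1+\ep,\qquad\sup_u\Big|\frac{\E\{M_u(f)\}}{\E\{M(f)\}}-\P(|\xi|>u)\Big|\le\ep.
\]
If $N\ge4$, then $f$ can be chosen so that, in addition,
\[
\E\{\chi(A_u(f))\}=\E\{\chi(A_u(f_1))\}\quad\text{for all }u\in\R.
\]
\end{theorem}
\begin{proof}
The field $f_0(t)=\ip{\xi}{t}$ has a single local maximum, of height $|\xi|$, and $V(f_0)<V(f_1)$. Apply Theorem \ref{Thm:main} with $V=V(f_1)$, and with $q=q_{f_1}$ if $N\ge4$. Choose $D$ and $f$ so that each of $f_0$ and $f$ has on average at most $\ep/2$ local maxima in $D$. The two fields agree outside $D$, which gives both inequalities.

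By Moser (1965), two smooth volume forms of equal total mass on $\Sp^N$ differ by a diffeomorphism. Composing $f$ with it makes $\det\Lambda\equiv c^N$. This changes neither the number and heights of the local maxima nor the Euler characteristics.
\end{proof}

The matrix $\Lambda(t)$ in Theorem \ref{Thm:sphere} may have small eigenvalues. In high dimensions, even a uniform lower bound on all its eigenvalues does not force local maxima.

\begin{theorem}\label{Thm:rough}
Let $N\ge48$, $c>0$ and $\ep>0$. There is an admissible field $f$ on $\Sp^N$ such that $\Lambda(t)\succeq cI$ for every $t$ and $\E\{M(f)\}\le1+\ep$.
\end{theorem}
\begin{proof}
Let $k=\lfloor N/2\rfloor$ and $m=\binom k2-k$. Split $s\in\R^N$ into planar blocks $s^1,\ldots,s^k$, with one coordinate $s_N$ left over if $N$ is odd.

\emph{Step 1: a space of saddles.} Consider the quadratic forms $\sum_{i<j}\ip{s^i}{B_{ij}s^j}$, where the $B_{ij}$ are $2\times2$ matrices. Let $E$ be a sum of $k$ lines, one in each block. The restriction of any such form to $E$ is traceless, and its vanishing imposes $\binom k2$ independent linear conditions. The spaces $E$ form a compact algebraic family of dimension $k$. So the forms that vanish on some $E$ make up a semialgebraic cone of codimension at least $m$, and a generic $m$-dimensional subspace meets this cone only at $0$.

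Let $Q=(Q_1,\ldots,Q_m)$ be a basis of such a subspace. By compactness, for every $y\in\R^m$ and every $E$, the restriction of $\nabla^2\ip yQ$ to $E$ has an eigenvalue $\ge|y|/C$ and an eigenvalue $\le-|y|/C$.

\emph{Step 2: the field.} Take $\gamma$ and $\Theta$ from Lemma \ref{Lemma:labyrinth}. Define $\Gamma:\R^N\to\R^m$ by listing $\gamma(s^1),\ldots,\gamma(s^k)$, then $\nu(Ss_N)$ if $N$ is odd, and then zeros. Choose cutoffs $\psi_0$ and $\psi$ supported in $(-1,1)^N$, with $\psi=1$ on $[-\frac34,\frac34]^N$ and $\psi_0=1$ near the support of $\psi$. Define $f$ by \eqref{Eq:f}, with $f_0(t)=\ip\xi t$ and
\[
P=\psi_0Q+b\,\psi\,\Gamma.
\]

At a point of the support of $\psi$, let $E$ be spanned by the $k$ vectors $v_1$ of \eqref{Eq:gamma}, one from each block. If $b$ is a small constant, independent of $S$, then Lemma \ref{Lemma:intensity}(b) applies with $r=1$, $\rho=S^6$ and $l=N-k$. Elsewhere in $D$, part (a) applies with $E=\R^N$. Hence
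\begin{equation}\label{Eq:cost}
\E\{M(f)\}\le1+Ca^N+C\delta^NS^{12(N-k)}(\delta/a)^m,
\end{equation}
where $C$ does not depend on $a$, $\delta$ or $S$.

\emph{Step 3: the parametrization.} Let $\wt\Theta$ act as $\Theta$ on each block and as the identity on the leftover coordinate. On $[-\frac34,\frac34]^N$, \eqref{Eq:Lambda} and \eqref{Eq:slow} give
\[
{\rm Var}\big(\partial_v[f(\delta s)]\big)\ge C^{-1}(a\delta)^2(|v|^2+|\partial_v\Gamma|^2)\ge C^{-1}(a\delta S)^2|\partial_v\wt\Theta|^2.
\]
The map $\wt\Theta^{-1}$ sends the ball $B=\{|p|\le1/2\}$ into this cube. By the disc theorem [Palais (1960)], the embedding $p\mapsto\delta\wt\Theta^{-1}(p)$ of $B$ extends to a diffeomorphism $F:\R^N\cup\{\infty\}\to\Sp^N$. The gradient covariance of $f\circ F$ is at least $C^{-1}(a\delta S)^2I$ on $B$, and it is nonsingular everywhere.

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(x)=x$ near $0$ and $\vartheta(x)=\pi$ for $x\ge1/2$. For $0<\la<1$, let $\Upsilon:\R^N\cup\{\infty\}\to\Sp^N$ be the radial diffeomorphism that sends $p$ to polar angle
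\[
(1-\la)\vartheta(|p|)+2\la\arctan|p|.
\]
Its differential is bounded on $B$, uniformly in $\la$. Outside $B$ it is $O(\la)$ with respect to the round metric. For $\la$ small enough, depending on $f\circ F$, the field $f\circ F\circ\Upsilon^{-1}$ therefore has gradient covariance at least $C^{-1}(a\delta S)^2I$ on all of $\Sp^N$. It has the same number of local maxima as $f$.

\emph{Step 4: the parameters.} Take $S=\sqrt{Cc}/(a\delta)$, so that the gradient covariance is at least $cI$. Fix $a$ so that the second term in \eqref{Eq:cost} is at most $\ep/2$. The last term is then $O(\delta^{N+m-12(N-k)})$. The exponent is at least $m-10k-11=(k^2-23k-22)/2$, which is positive for $k\ge24$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}
The examples do not rely on a degenerate Hessian. If $(f_0,\nabla f_0,\nabla^2f_0)$ is nondegenerate at every point, then so is the corresponding vector for the field \eqref{Eq:f}. In both theorems one may replace $\ip\xi t$ by $\sqrt{1-\la^2}\ip\xi t+\la f_2(t)$, where $f_2$ is an independent admissible field with this property and $\la$ is small, since \eqref{Eq:KR} and its analogue for $M_u$ are continuous in $\la$.
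\end{remark}

\begin{remark}
Two questions are left open. We do not know the best constant for $N=3$ in Proposition \ref{Prop:lower}. We also do not know whether Theorem \ref{Thm:rough} holds for $3\le N\le47$; by Proposition \ref{Prop:lower}, it fails for $N\le2$.
\end{remark}

\end{document}
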